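\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}

\title{Mixability made simple:\\ A scaling proof for the Gaussian Aggregating Forecaster}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gaussian Aggregating Forecaster of \citet{jgr21} runs exponential weights on quadratic surrogates of a mixable loss. Its regret is logarithmic, and for multiclass logistic regression it has no exponential dependence on the radius $B$ of the comparison class. Most of the known proof is spent on the error made by the surrogates. That error is controlled through the Cauchy--Schwarz inequality, two diagonalizations, a $\chi^2$ moment generating function, Gaussian fourth moments and a trace--determinant inequality.

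In this paper, we replace all of these by one dilation and one use of Jensen's inequality. The algorithm and the assumptions are unchanged, and the constant $2\sqrt3$ in the regret bound becomes $8/3$. We also give a short verification of the assumptions for the logistic loss.
\end{abstract}

\section{Introduction}

Online learning studies forecasters that must commit to a prediction before each outcome is known \citep{cbl06}. In round $t$, the forecaster sees an input $x_t$, outputs $\hat y_t$, and pays $\ell(\hat y_t,y_t)$ once the outcome $y_t$ is disclosed. The data need not follow any model. Performance is therefore judged against a family of predictors $f_\theta$, $\theta\in\Theta\subset\R^d$, through the regret
\[
R_n(\theta)=\sum_{t=1}^n \ell(\hat y_t,y_t)-\sum_{t=1}^n \ell\big(f_\theta(x_t),y_t\big).
\]

Logarithmic regret requires some curvature. For $\eta$-exp-concave losses, Online Newton Step \citep{hak07} obtains it cheaply, with a factor $1/\eta$. For $\alpha$-mixable losses, aggregation \citep{vovk01} obtains it with a factor $1/\alpha$, but must integrate against a posterior distribution. Logistic regression on a ball of radius $B$ separates the two approaches, since $\alpha=1$ while $\eta$ is exponentially small in $B$. No proper algorithm combines logarithmic regret with polynomial dependence on $B$ \citep{hkl14}, whereas aggregation attains $O(d\log(Bn))$ \citep{kn04,foster18}. Its cost remains high: the implementation of \citet{dcz26} for two classes takes time $\tilde O(B^3n^5)$.

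Cheaper improper algorithms rely on quadratic surrogates. AIOLI \citep{jgr20} and its multiclass counterpart FOLKLORE \citep{akz22} are tailored to the logistic loss. The Gaussian Aggregating Forecaster (GAF) of \citet{jgr21} applies to every mixable loss that meets three regularity conditions, and Theorem~1 of that paper bounds its regret in this generality. Gaussian mix losses have since been used to build confidence sets for bandits \citep{zxzs25}, but we know of no other proof of that theorem.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Quantity & \citet{jgr21} & This paper\\
\midrule
Surrogate error, & Cauchy--Schwarz, diagonalization, & a dilation\\
\quad exponential factor & \quad $\chi^2$ generating function, Jensen & \\
Surrogate error, & second diagonalization, fourth moments, & Jensen\\
\quad quadratic factor & \quad trace--determinant lemma & \\
Normalizing constants & Gaussian integral formula, determinant bound & a dilation\\
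\midrule
Resulting constant & $2\sqrt3$ & $8/3$\\
\bottomrule
\end{tabular}
\caption{The tools used at the points where the two proofs differ.}
\label{tab:tools}
\end{table}

\paragraph{Contributions} In Section~\ref{sec:algo} we prove the regret bound of GAF at full strength and without auxiliary lemmas (Theorem~\ref{thm:main}). We keep the opening step of \citet{jgr21}, which isolates the surrogate error. This error is at most the Gaussian expectation of a quadratic form times a weight $e^{\zeta\|u\|^2}$. Our observation is that $\zeta\|u\|^2$ is at most a small multiple of the quadratic form defining the Gaussian. After this substitution the weight merely dilates the Gaussian, and what is left telescopes by Jensen's inequality. The proof evaluates no Gaussian integral and uses no eigenvalue, trace or determinant (Table~\ref{tab:tools}).

Section~\ref{sec:cases} and the appendix treat applications and play no part in the proof of Theorem~\ref{thm:main}. For logistic regression, they show that GAF can be run with a regularization that does not grow with $d$, and with $n$ Monte Carlo samples per round in place of about $n^3$.

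\section{Setting}

We work in the framework of \citet{jgr21}.

\paragraph{Setting and notation} Inputs, outcomes and predictions belong to sets $\mathcal X$, $\mathcal Y$ and $\hat{\mathcal Y}$. Put $\ell_{x,y}(\theta)=\ell(f_\theta(x),y)$ and $\ell_t=\ell_{x_t,y_t}$. Each $\ell_{x,y}$ is convex and of class $\mathcal C^2$ on $\R^d$. Its first-order Taylor remainder is
\[
D_{x,y}(\theta,u)=\ell_{x,y}(\theta+u)-\ell_{x,y}(\theta)-\nabla\ell_{x,y}(\theta)^\top u\ \ge 0 .
\]
We write $\|\cdot\|$ for the Euclidean norm and $\mathcal B(\R^d,B)$ for the centered ball of radius $B$. Integrals without a stated domain are Lebesgue integrals over $\R^d$.

\paragraph{Assumptions} There are constants $\alpha,\zeta,\beta,\gamma>0$ with the following properties. The last three are required for all $(x,y)\in\mathcal X\times\mathcal Y$ and all $\theta,u\in\R^d$.
\begin{itemize}
\item[(A1)] For each Gaussian distribution $\pi$ on $\R^d$ and each $x\in\mathcal X$, some $\hat y\in\hat{\mathcal Y}$ satisfies $e^{-\alpha\ell(\hat y,y)}\ge \E_{\theta\sim\pi}\,e^{-\alpha\ell_{x,y}(\theta)}$ for all $y\in\mathcal Y$.
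\item[(A2)] $D_{x,y}(\theta,u)\le e^{\zeta\|u\|^2}\,u^\top\nabla^2\ell_{x,y}(\theta)u$.
\item[(A3)] $D_{x,y}(\theta,u)\ge \frac\beta2\,u^\top\nabla^2\ell_{x,y}(\theta)u$ whenever $\theta+u\in\Theta$.
\item[(A4)] $u^\top\nabla^2\ell_{x,y}(\theta)u\le\gamma\|u\|^2$.
\end{itemize}
These are the four original assumptions, written in terms of the increment $u$.

\section{Algorithm and regret bound}
\label{sec:algo}

\paragraph{Algorithm (GAF)} Fix $\lambda>0$, and start from $\tilde L_0(\theta)=\lambda\|\theta\|^2$ and $\theta_1=0$. For $t\ge0$, let $\tilde P_t$ be the Gaussian distribution with density $e^{-\alpha\tilde L_t}/Z_t$, where $Z_t=\int e^{-\alpha\tilde L_t}$. In round $t\ge1$, GAF uses (A1) to choose $\hat y_t$ with
\begin{equation}
\label{eq:predict}
e^{-\alpha\ell(\hat y_t,y)}\ge \E_{\theta\sim\tilde P_{t-1}}\,e^{-\alpha\ell_{x_t,y}(\theta)}\qquad\text{for all }y\in\mathcal Y .
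\end{equation}
After seeing $y_t$, it computes $\theta_{t+1}=\argmin_{\R^d}(\tilde L_{t-1}+\ell_t)$ and $H_t=\nabla^2\ell_t(\theta_{t+1})$. It then sets $\tilde L_t=\tilde L_{t-1}+\tilde\ell_t$, where
\[
\tilde\ell_t(\theta_{t+1}+u)=\ell_t(\theta_{t+1})+\nabla\ell_t(\theta_{t+1})^\top u+\tfrac\beta2\,u^\top H_tu .
\]

\begin{theorem}
\label{thm:main}
Let $d,n\ge1$ and $\Theta\subset\mathcal B(\R^d,B)$, and assume \textup{(A1)--(A4)}. Take any $\lambda>\zeta/\alpha$, and put $\eps=\zeta/(\alpha\lambda)$ and $\kappa=(1-\eps)^{-1-d/2}$. On every data sequence and for every $\theta\in\Theta$, GAF has regret
\begin{equation}
\label{eq:main}
R_n(\theta)\le\lambda\|\theta\|^2+\frac d\alpha\left[\frac12+\frac\kappa\beta\right]\log\left(1+\frac{n\beta\gamma}{2\lambda}\right).
\end{equation}
If $\lambda\ge\max\{4,d\}\zeta/\alpha$, then $\kappa\le 8/3$. For $\lambda=\max\{4,d\}\zeta/\alpha$, this gives
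\begin{equation}
\label{eq:tuned}
R_n(\theta)\le\max\{4,d\}\frac{\zeta B^2}{\alpha}+\frac d\alpha\left[\frac12+\frac{8}{3\beta}\right]\log\left(1+\frac{n\alpha\beta\gamma}{d\zeta}\right).
\end{equation}
\end{theorem}

Since $8/3<2\sqrt3$, this contains both statements of Theorem~1 of \citet{jgr21}.

\begin{proof}
Define
\[
q_t(u)=\frac{\alpha\beta}{2}\,u^\top H_tu\ \ge0,\qquad
Q_t(u)=\alpha\lambda\|u\|^2+\sum_{s=1}^tq_s(u),\qquad
V_t=\int e^{-Q_t}.
\]
The functions $\ell_t$ and $\tilde\ell_t$ have the same gradient at $\theta_{t+1}$, so $\theta_{t+1}$ also minimizes the quadratic function $\tilde L_t$. Hence, for $t\ge0$,
\begin{equation}
\label{eq:center}
\alpha\tilde L_t(\theta_{t+1}+u)=\alpha\min\tilde L_t+Q_t(u)
\qquad\text{and}\qquad Z_t=e^{-\alpha\min\tilde L_t}\,V_t .
\end{equation}
Under $\tilde P_t$, the increment $u=\theta-\theta_{t+1}$ thus has density $e^{-Q_t}/V_t$. Write $\E_t$ for the expectation over this $u$, and let $D_t(u)=D_{x_t,y_t}(\theta_{t+1},u)$.

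\medskip\noindent\emph{Step 1: mixing.}
We have $(\ell_t-\tilde\ell_t)(\theta_{t+1}+u)\le D_t(u)$. So \eqref{eq:predict} and Jensen's inequality give
\begin{equation}
\label{eq:mix}
e^{-\alpha\ell(\hat y_t,y_t)}
\ \ge\ \frac1{Z_{t-1}}\int e^{-\alpha\tilde L_t-\alpha(\ell_t-\tilde\ell_t)}
\ \ge\ \frac{Z_t}{Z_{t-1}}\,\E_te^{-\alpha D_t}
\ \ge\ \frac{Z_t}{Z_{t-1}}\,e^{-\alpha\E_tD_t}.
\end{equation}

\noindent\emph{Step 2: scaling.}
Since $\zeta\|u\|^2=\eps Q_0(u)\le\eps Q_t(u)$, Assumption (A2) implies $\alpha D_t\le\frac2\beta\,q_te^{\eps Q_t}$. Both $q_t$ and $Q_t$ are homogeneous of degree two, so the substitution $u=v/\sqrt{1-\eps}$ yields
\begin{equation}
\label{eq:scale}
\alpha\E_tD_t\ \le\ \frac{2}{\beta V_t}\int q_t\,e^{-(1-\eps)Q_t}\ =\ \frac{2\kappa}{\beta}\,\E_tq_t .
\end{equation}
By Jensen's inequality and $Q_t-q_t=Q_{t-1}$,
\begin{equation}
\label{eq:jensen}
\E_tq_t\ \le\ \log\E_te^{q_t}\ =\ \log\frac{V_{t-1}}{V_t}.
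\end{equation}

\noindent\emph{Step 3: summing.}
Take logarithms in \eqref{eq:mix}, insert \eqref{eq:scale} and \eqref{eq:jensen}, and sum over $t$. By \eqref{eq:center} and $\min\tilde L_0=0$,
\[
\alpha\sum_{t=1}^n\ell(\hat y_t,y_t)
\ \le\ \log\frac{Z_0}{Z_n}+\frac{2\kappa}\beta\log\frac{V_0}{V_n}
\ =\ \alpha\min\tilde L_n+\Big(1+\frac{2\kappa}{\beta}\Big)\log\frac{V_0}{V_n}.
\]
For $\theta\in\Theta$, (A3) gives $\min\tilde L_n\le\tilde L_n(\theta)\le\lambda\|\theta\|^2+\sum_t\ell_t(\theta)$. By (A4), $Q_n\le cQ_0$ with $c=1+n\beta\gamma/(2\lambda)$, so that $V_n\ge\int e^{-cQ_0}=c^{-d/2}V_0$ by scaling again. This proves \eqref{eq:main}.

Finally, let $N=\max\{4,d\}$. If $\lambda\ge N\zeta/\alpha$, then $\eps\le1/N$, and Bernoulli's inequality gives $1/\kappa\ge\frac34(1-1/N)^{N/2}\ge\frac38$. The bound \eqref{eq:tuned} follows from $\|\theta\|\le B$ and $2N\ge d$.
\end{proof}

\paragraph{Comparison with \citet{jgr21}} Step 1 is their decomposition, which builds on the telescoping argument of \citet{vovk01}. The use of (A3) in Step 3 is also theirs. The main difference lies in Step 2. The expectation to be bounded involves three quadratic forms, $\|u\|^2$, $q_t$ and $Q_t$, which in general cannot be diagonalized together. The original proof separates them into two pairs by Cauchy--Schwarz and diagonalizes each pair, at the price of a fourth moment. Enlarging $\zeta\|u\|^2$ to $\eps Q_t(u)$ removes one of the three forms, and the separation is no longer needed.

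Inequality \eqref{eq:jensen} says that the relative entropy between two centered Gaussians is nonnegative. It is the integral form of the trace--determinant inequality used by \citet{hak07} and \citet{jgr21}. This way of obtaining determinant inequalities is classical \citep{ct88}. Here both sides arise as integrals, so we never have to convert them into matrix expressions.

\section{Specific settings: squared and logistic losses}
\label{sec:cases}

\subsection{Squared loss}

Let $f_\theta(x)=\theta^\top x$ with $\|x\|\le R$, and let $\ell(\hat y,y)=(\hat y-y)^2$ with $\hat y\in\R$ and $|y|\le Y$. This loss satisfies (A1) with $\alpha=1/(2Y^2)$ \citep[Lemmas 2 and 3]{vovk01}. Each $\ell_{x,y}$ is quadratic with Hessian $2xx^\top$, so (A2)--(A4) hold with $\beta=1$, $\gamma=2R^2$ and any $\zeta>0$. GAF does not depend on $\zeta$, and $\kappa\to1$ as $\zeta\to0$. For every $\lambda>0$ we recover the familiar rate
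\[
R_n(\theta)\le\lambda\|\theta\|^2+3dY^2\log(1+nR^2/\lambda).
\]

\subsection{Logistic regression}
\label{sec:logistic}

Let $\mathcal X=\mathcal B(\R^{d'},R)$, $\mathcal Y=\{1,\dots,K\}$, $\hat{\mathcal Y}=\R^K$, $d=d'K$ and $\Theta=\mathcal B(\R^d,B)$, with $B,R>0$. Split $\theta\in\R^d$ into blocks $\theta^{(1)},\dots,\theta^{(K)}\in\R^{d'}$, and set
\[
f_\theta(x)_i=x^\top\theta^{(i)},\qquad \sigma(z)_i=\frac{e^{z_i}}{\sum_je^{z_j}},\qquad \ell(z,y)=-\log\sigma(z)_y .
\]
As observed by \citet{foster18}, (A1) holds with $\alpha=1$: the prediction $\hat y=\log\E_{\theta\sim\pi}\,\sigma(f_\theta(x))$, with the logarithm taken coordinatewise, gives equality. We let GAF use this prediction.

The other assumptions are statements about $K$ linear forms. Fix $x,y,\theta$, and put
\[
p=\sigma(f_\theta(x)),\qquad X_i=X_i(u)=\sum_jp_j\,x^\top\big(u^{(i)}-u^{(j)}\big).
\]
Then $\sum_ip_iX_i=0$ and $|X_i|\le\sqrt2R\|u\|$. Up to a linear term, $\ell(\cdot,y)$ is the function $z\mapsto\log\sum_je^{z_j}$, whose gradient at $f_\theta(x)$ is $p$ and whose Hessian there is $\operatorname{diag}(p)-pp^\top$. Therefore
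\begin{equation}
\label{eq:softmax}
D_{x,y}(\theta,u)=\log\sum_ip_ie^{X_i},\qquad u^\top\nabla^2\ell_{x,y}(\theta)u=\sum_ip_iX_i^2 .
\end{equation}
Lemma~\ref{lem:logistic} in the appendix deduces (A2)--(A4) from \eqref{eq:softmax}, with
\begin{equation}
\label{eq:constants}
\zeta=\gamma=R^2,\qquad \beta=\big(1+BR+\tfrac12\log K\big)^{-1}.
\end{equation}
Theorem~\ref{thm:main} thus applies. Because each $X_i$ is one-dimensional, the regularization can even be chosen independently of $d$.

\begin{corollary}
\label{cor:logistic}
Run GAF on the logistic loss with $\alpha=1$, $\beta$ as in \eqref{eq:constants} and any $\lambda\ge R^2/2$. On every data sequence and for every $\theta\in\Theta$,
\[
R_n(\theta)\le\lambda B^2+d\Big[\frac32+BR+\frac12\log K\Big]\log\Big(1+\frac{n\beta R^2}{2\lambda}\Big).
\]
\end{corollary}

\begin{proof}
The constant $\kappa$ and the condition $\lambda>\zeta/\alpha$ enter the proof of \eqref{eq:main} only through the bound $\alpha\E_tD_t\le\frac{2\kappa}{\beta}\E_tq_t$. It suffices to establish this bound with $\kappa=1$. Take $p$ and $X_i$ at $(x_t,y_t,\theta_{t+1})$. Under $\E_t$, the vector $u$ is a centered Gaussian with covariance at most $I/(2\lambda)$. So $X_i$ is a centered Gaussian with variance $v_i\le R^2/\lambda\le2$. Using \eqref{eq:softmax}, $\log z\le z-1$, and $e^s-1\le2s$ on $[0,1]$, we get
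\[
\E_tD_t\le\sum_ip_i\big(e^{v_i/2}-1\big)\le\sum_ip_iv_i=\frac2\beta\,\E_tq_t .\qedhere
\]
\end{proof}

The choice $\lambda=32dR^2$ gives Corollary~2 of \citet{jgr21}. The choice $\lambda=R^2/2$ replaces their term of order $dB^2R^2$ by $B^2R^2/2$.

\paragraph{Monte Carlo approximation} The expectation defining $\hat y_t$ has to be estimated. In round $t$, draw fresh independent copies $\omega_1,\dots,\omega_m$ of the $K$-dimensional Gaussian vector $f_\theta(x_t)$, $\theta\sim\tilde P_{t-1}$, and predict
\[
\tilde y_t=\log\frac{\mathbf 1+\sigma(\omega_1)+\dots+\sigma(\omega_m)}{m+K},
\]
where $\mathbf 1$ is the all-ones vector. This is the smoothed average of \citet{foster18} and \citet{jgr21}, with weight $K/(m+K)$ on the uniform distribution. For this weight, the classical symmetry argument for Laplace's add-one estimator applies; compare \citet[Proposition~1]{mg22}.

\begin{proposition}
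\label{prop:mc}
Fix a data sequence, $m\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
\[
\sum_{t=1}^n\ell(\tilde y_t,y_t)\le\sum_{t=1}^n\ell(\hat y_t,y_t)+\frac{nK}{m}+\log\frac1\delta .
\]
\end{proposition}

\begin{proof}
In round $t$, let $W_j=\sigma(\omega_j)_{y_t}\in(0,1]$, and let $W_0$ be one more independent copy. Then $e^{-\ell(\hat y_t,y_t)}=\E W_0$. By independence and symmetry,
\[
\E\,e^{\ell(\tilde y_t,y_t)-\ell(\hat y_t,y_t)}
=\E\,\frac{(m+K)W_0}{1+\sum_{j=1}^mW_j}
\le\E\,\frac{(m+K)W_0}{\sum_{j=0}^mW_j}
=\frac{m+K}{m+1}\le e^{K/m}.
\]
The updates of GAF do not use the samples, so these exponentials are independent across rounds. Markov's inequality applied to their product gives the claim.
\end{proof}

Thus $m=n$ samples per round add only $K+\log(1/\delta)$ to the bound of Corollary~\ref{cor:logistic}. Proposition~3 of \citet{jgr21} uses $m=n^3\log(n/\delta)$.

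\paragraph{Comparison with \citet{akz22}} The last two results sharpen the analysis of GAF, but they do not improve the best guarantees for logistic regression. FOLKLORE has regret $O(d(BR+\log K)\log n)$ and needs no sampling. Its analysis relies on the form of the logistic loss and does not give Theorem~\ref{thm:main}.

\section*{Conclusion and future work}

The regret bound of GAF follows from Jensen's inequality and the behavior of Lebesgue measure under dilations. The ratio $V_{t-1}/V_t$ pays both for aggregation and for the surrogate error in round $t$. In the general theorem, keeping $\kappa$ bounded still requires $\lambda$ to be at least of order $d\zeta/\alpha$. Corollary~\ref{cor:logistic} removes the factor $d$ for one loss, and we do not know whether it can be removed under (A1)--(A4) alone.

\appendix

\section{Technical lemma}

For the logistic loss, \citet{jgr21} obtain (A2) from generalized self-concordance. They obtain (A3), with the same $\beta$ as here, by computing third derivatives, and a similar lower bound appears in \citet{akz22}. We derive both from one scalar identity. The remainder $D_{x,y}$ is a relative entropy, and comparing a relative entropy with the second moment of the log-likelihood ratio is a standard device in density estimation \citep{bs91,yb98}.

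\begin{lemma}
\label{lem:logistic}
In the setting of Section~\ref{sec:logistic}, Assumptions \textup{(A2)--(A4)} hold with the constants \eqref{eq:constants}.
\end{lemma}

\begin{proof}
Write $D=D_{x,y}(\theta,u)$ and $S=\sum_ip_iX_i^2$ for the two quantities in \eqref{eq:softmax}. Taylor's formula gives
\[
\phi(z):=e^z-1-z=z^2\int_0^1(1-s)e^{sz}\,ds .
\]

\emph{(A2).} Since $|z|\le(1+z^2)/2$ and $\sqrt e<2$, we have $\phi(z)\le\frac12z^2e^{|z|}\le z^2e^{z^2/2}$. Together with $\sum_ip_iX_i=0$ and $X_i^2\le2R^2\|u\|^2$, this gives
\[
D\le\sum_ip_ie^{X_i}-1=\sum_ip_i\phi(X_i)\le e^{R^2\|u\|^2}S .
\]

\emph{(A3).} Let $M=2BR+\log K$, so that $\beta/2=1/(M+2)$. For $z\ge-M$ and $s\in[0,1]$, we have $e^{sz}\ge e^{-sM}\ge(1-s)^M$, and hence $\phi(z)\ge z^2/(M+2)$. Suppose that $\theta+u\in\Theta$, and let $p'=\sigma(f_{\theta+u}(x))$, so that $p'_i=p_ie^{X_i-D}$. The coordinates of $f_{\theta+u}(x)$ lie in $[-BR,BR]$, so $X_i-D\ge\log p'_i\ge-M$. Using $\sum_ip'_i=1$ and $\sum_ip_iX_i=0$, we conclude that
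\[
D=\sum_ip_i\phi(X_i-D)\ge\frac{\sum_ip_i(X_i-D)^2}{M+2}=\frac{S+D^2}{M+2}\ge\frac\beta2\,S .
\]

\emph{(A4).} The quantity $S$ is the variance of $x^\top u^{(i)}$ when $i$ is drawn from $p$. Therefore $S\le\sum_ip_i(x^\top u^{(i)})^2\le R^2\|u\|^2$.
\end{proof}

\end{document}
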